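\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\gap}{gap_2}
\newcommand{\sbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{\textbf{A Square-Root Law for Vector Solutions of Acyclic Multicast Networks with Spare Direct Links}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take any solvable acyclic multicast network with a fixed number $h$ of messages and with $N$ receivers, and add one link from the source to each receiver. We prove that the resulting network has a vector-linear solution with $O(\sqrt{\log N})$ bits per link, whatever its topology, size and depth. The solution can be found in polynomial time. The bound previously known for arbitrary networks was $O(\log N)$, and the square root was known for the three-layer generalized combination networks. For every $h\geq3$ the new order is optimal in the worst case, while the worst case for scalar-linear solutions remains $\Theta(\log N)$. For non-trivial generalized combination networks with spare direct links and fixed local parameters, we also determine the smallest alphabet of a nonlinear solution up to a constant factor. It takes $\Theta(\log\log N)$ bits per link.
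\end{abstract}

\section{Introduction}
\label{sec:intro}

A source can multicast $h$ messages through an acyclic network exactly when its min-cut to every receiver is at least $h$, and linear codes are enough for this~\cite{ACLY00,LYC03}. With $N$ receivers, any field of size at least $N$ suffices~\cite{Jaggi05}, and some networks need an alphabet of size $\Omega(\sqrt N)$~\cite{FRT03,LL04}. Thus multicast costs $\Theta(\log N)$ bits per link in the worst case.

Vector network coding~\cite{EF11} replaces scalar coefficients by matrices, and this can reduce the cost. The first example was given in~\cite{Sun16}. Much larger savings were found by Etzion and Wachter-Zeh~\cite{EW18}, and savings in minimal networks in~\cite{Cai20}. The networks of~\cite{EW18} are the \emph{generalized combination networks}, which have three layers and direct links from the source to the receivers. They were studied further in~\cite{EZ19,QWXG22,ZF26}. Our starting point is the work of Liu, Wei, Puchinger, Wachter-Zeh and Schwartz~\cite{Liu20,Liu21}. They showed that the saving does not depend on a careful choice of parameters. For every non-trivial choice of local parameters with a direct link to spare, vector solutions need $O(\sqrt{\log N})$ bits per link, whereas scalar solutions need $\Omega(\log N)$.

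It is natural to ask whether this comes from the three-layer topology or from the direct links alone. The proof in~\cite{Liu20} chooses the coefficients at random and uses the fact that only the source codes. It does not carry over to deep networks, where rank losses accumulate. If a receiver lies behind $L$ disjoint cuts of $h$ links each, and links carry vectors in $\F_q^t$, then independent uniform coefficients map a given message to zero with probability at least $1-(1-q^{-ht})^L$. The number of bits per link must then grow like $\log L$. Accordingly, the bounds for random coding in general networks depend on the size of the network, even when there is spare capacity~\cite{Ho06,BYZ09}.

We show that the direct links alone are responsible. Our results are the following, where $h$ is fixed in all asymptotic statements.
\begin{itemize}
\item Every solvable acyclic network has a vector-linear code, of any length and over any field of size $q>8h$, in which each receiver misses only $O(\sqrt{\log N})$ dimensions of the message space (Theorem~\ref{thm:rank}).
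\item After one direct link is added for each receiver, every such network has a vector-linear solution with $O(\sqrt{\log N})$ bits per link (Theorem~\ref{thm:main}). This is our main result. For $h\geq3$ the order is optimal in the worst case. To our knowledge, no bound below the $O(\log N)$ of~\cite{Jaggi05} was known for arbitrary topologies.
\item On non-trivial generalized combination networks with spare direct links and fixed local parameters, nonlinear solutions need $\Theta(\log\log N)$ bits per link (Theorem~\ref{thm:nonlinear}). Etzion and Zhang~\cite{EZ19} had asked for nonlinear codes that outperform vector codes on these networks.
\end{itemize}

As in~\cite{Jaggi05}, we build the code one link at a time. The field is too small to protect every receiver at every link. The main new ingredient is Theorem~\ref{thm:sparse}: a few well-chosen constraints per link leave an average receiver unprotected only polylogarithmically many times, however long its paths are.

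Section~\ref{sec:pre} sets up the model. Section~\ref{sec:exposed} proves the bound on unprotected receivers, and Section~\ref{sec:rank} uses it to construct the code. Section~\ref{sec:gap} gives the consequences for the alphabet size and the gap, and Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}
\label{sec:pre}

\subsection{Networks with Spare Direct Links}

A \emph{network} $\cN$ is a finite directed acyclic multigraph with one source, which holds $h\geq2$ messages, and $N$ receivers, each of which demands all the messages. It is \emph{solvable} if each receiver is joined to the source by $h$ link-disjoint paths. For a solvable network $\cN$, let $\cN^+$ be obtained by adding one link from the source to each receiver. We say that $\cN^+$ has \emph{spare direct links}.

In the generalized combination network $(\eps,\ell)$-$\cN_{h,r,\alpha\ell+\eps}$, the source has $\ell$ links to each of $r$ middle nodes. There is one receiver for each set of $\alpha$ middle nodes, so $N=\binom r\alpha$. A receiver has $\ell$ links from each of its middle nodes and $\eps$ links from the source. We call $h,\alpha,\ell,\eps$ the \emph{local parameters}. The network is \emph{non-trivial} if $h>\ell+\eps$. It has spare direct links exactly when $\eps\geq1$ and $h<\alpha\ell+\eps$.

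\subsection{Linear Codes and the Gap}

We attach $h$ imaginary \emph{message links} $1,\dots,h$ entering the source. A link $a$ is a \emph{parent} of a link $e$ if $a$ ends where $e$ begins. In a $(q,t)$-linear code, each link $e$ carries $t$ linear forms in the
\[H\triangleq ht\]
message symbols over $\F_q$. Only their span $U_e\subseteq\F_q^H$ matters. We therefore define a \emph{$(q,t)$-linear code} as an assignment of subspaces of dimension at most $t$ to the links, such that $U_1\oplus\dots\oplus U_h=\F_q^H$ and, for every other link $e$,
\begin{equation}\label{eq:code}
U_e\subseteq W_e\triangleq\sum_{a\text{ parent of }e}U_a .
\end{equation}
The \emph{rank} of a receiver is the dimension of the sum of the subspaces on its incoming links. The code is a \emph{solution} if all receivers have rank $H$.

As in~\cite{Cai20,Liu20}, $q_s(\cN)$ is the least $q$ for which a $(q,1)$-linear solution exists, and $q_v(\cN)$ is the least $q^t$ for which a $(q,t)$-linear solution exists. The gap in bits per link is~\cite{Liu20}
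\[\gap(\cN)\triangleq\log_2q_s(\cN)-\log_2q_v(\cN).\]
By~\cite{Jaggi05}, a solvable network has a scalar solution over every field of size at least $N$. Hence it has a $(q,t)$-linear solution whenever $q^t\geq N$.

\subsection{Random Subspaces}

The number of subspaces of codimension $j$ in $\F_q^c$ is $\sbinom cj_q\leq4q^{j(c-j)}$~\cite[Lemma~4]{KK08}. The quadratic exponent in the next lemma is also what drives the construction in~\cite{Liu20}.

\begin{lemma}\label{lem:random}
Let $B,W\subseteq\F_q^H$ be subspaces, and let $c=\dim(B+W)-\dim B$. Let $U$ be the span of $t$ independent uniform vectors of $W$.
\begin{enumerate}
\item[(i)] For every integer $j\geq1$,
\[\Pr[\dim(B+U)\leq\dim(B+W)-j]\leq4q^{-j(t-c+j)}.\]
\item[(ii)] If $c\leq t$, then $\Pr[B+U\neq B+W]\leq\frac{c}{t(q-1)}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The images of the vectors in $(B+W)/B\cong\F_q^c$ are independent and uniform. The event in (i) is impossible if $j>c$. Otherwise it requires all the images to lie in one subspace of codimension $j$, which has probability at most $\sbinom cj_qq^{-jt}$. This gives (i). For $j=1$ the bound is $\frac{q^c-1}{q-1}q^{-t}$, and $q^c-1\leq\frac ct(q^t-1)$ by convexity. This gives (ii).
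\end{IEEEproof}

\subsection{Removing the Forwarding Links}

Condition~\eqref{eq:code} makes sense on the vertices of any acyclic digraph in which the vertices $1,\dots,h$ have no parents, so we may speak of codes on such a digraph. The following reduction is essentially the bound on encoding nodes of Langberg, Sprintson and Bruck~\cite{LSB06}. We include a proof of the form that we need.

\begin{lemma}\label{lem:reduce}
For every solvable network $\cN$ there are an acyclic digraph $D$ on $n\leq h^3N^2$ vertices and vertex sets $F_1,\dots,F_N$ with the following properties.
\begin{enumerate}
\item[(i)] The vertices $1,\dots,h$ have no parents, and they are joined to each $F_i$ by $h$ vertex-disjoint paths.
\item[(ii)] Every $(q,t)$-linear code on $D$ gives one on $\cN$ in which receiver $i$ has rank at least $\dim\sum_{a\in F_i}U_a$.
\end{enumerate}
They can be computed in polynomial time.
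\end{lemma}

\begin{IEEEproof}
Take the links of $\cN$, including the message links, as vertices, with an arc from each parent to its child. Let $F_i$ consist of the last links of $h$ disjoint paths to receiver $i$. Delete arcs as long as (i) remains true. Each remaining arc is then \emph{essential} for some $i$, meaning that it lies in every system of $h$ disjoint paths to $F_i$.

Fix $i\neq i'$. Call a vertex a \emph{merge} if it has two different incoming arcs, one essential for $i$ and the other for $i'$. We claim that there are at most $h^3$ merges.

Split each vertex $u$ into an arc $u^-u^+$ of unit capacity. Choose path systems to $F_i$ and $F_{i'}$, and view them as flows $\phi$ and $\phi'$. The reverse of an arc essential for $i$ lies on no closed walk in the residual graph of $\phi$, since otherwise augmenting along a cycle would remove that arc. The same holds for $i'$ and $\phi'$.

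The difference $\phi'-\phi$ decomposes into cycles and at most $h$ paths. These lie in the residual graph of $\phi$, and their reverses lie in that of $\phi'$. If $u$ is a merge, then exactly one of them visits $u^-$. It enters along the arc essential for $i'$ and leaves backwards along the arc essential for $i$. It is therefore not a cycle.

Suppose that there are more than $h^3$ merges. Then two merges $u,v$ lie on the same path $Z$ of the decomposition, on the same path $P$ of $\phi$, and on the same path $P'$ of $\phi'$. By acyclicity we may assume that $u$ precedes $v$ on both $P$ and $P'$. If $Z$ visits $u^-$ first, follow $Z$ from $u^-$ to $v^-$ and return backwards along $P$. This is a forbidden closed walk for $\phi$. If $Z$ visits $v^-$ first, follow the reverse of $Z$ from $u^-$ to $v^-$ and return backwards along $P'$. This is a forbidden closed walk for $\phi'$. The claim follows.

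Two arcs entering the same vertex cannot be essential for the same receiver. Hence at most $h^3\binom N2$ vertices have two or more parents. A vertex without parents, other than $1,\dots,h$, is on no path, so we let it carry zero and delete it. A vertex with one parent forwards what that parent carries, and we contract it into the parent, also in the sets $F_i$. This preserves (i), gives (ii), and leaves at most $h+h^3\binom N2\leq h^3N^2$ vertices.
\end{IEEEproof}

In the next two sections we work on $D$ and call its vertices links. We number them $1,\dots,n$ in a topological order that starts with the message links. A link is not counted among its own ancestors or descendants.

\section{An Upper Bound on the Exposed Weight}
\label{sec:exposed}

In this section we fix an arbitrary $(q,t)$-linear code on $D$. We think of $U_e$ as being revealed at time $e$.

\subsection{Tests}

\begin{definition}
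A \emph{test} is a pair $T=(F,K)$ of sets of links. It is \emph{alive} at time $\tau\in\{h,\dots,n\}$ if all links of $K$ are greater than $\tau$. In that case, $\partial_\tau T$ is the set of links $a\leq\tau$ from which there is a path to $F$ that avoids $K$ and whose links other than $a$ are all greater than $\tau$. The path may consist of $a$ alone. We put
\[S_\tau(T)\triangleq\sum_{a\in\partial_\tau T}U_a .\]
\end{definition}

Thus $S_\tau(T)$ is the information at time $\tau$ that can still reach $F$ without passing through $K$.

A link $e>h$ \emph{feeds} $T$ if $T$ is alive at time $e$ and $e\in\partial_eT$. In that case we define
\begin{align*}
B_e(T)&\triangleq\sum_{a\in\partial_eT\setminus\{e\}}U_a,\\
c_e(T)&\triangleq\dim(B_e(T)+W_e)-\dim B_e(T).
\end{align*}
So $c_e(T)$ is the number of dimensions that $T$ can obtain only through $e$. If $e$ does not feed $T$, we put $c_e(T)=0$.

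For a link $f$, let $T_f\triangleq(\{f\},\emptyset)$. This test is always alive. The links $e>h$ that feed it are $f$ and its ancestors.

\begin{lemma}\label{lem:basic}
Let $T=(F,K)$ be a test.
\begin{enumerate}
\item[(i)] Suppose that $T$ is alive at time $e>h$. If $e$ does not feed $T$, then $S_e(T)=S_{e-1}(T)$. If it does, then
\begin{align*}
B_e(T)&=S_{e-1}(F,K\cup\{e\}),\\
S_{e-1}(T)&=B_e(T)+W_e,\\
S_e(T)&=B_e(T)+U_e.
\end{align*}
In both cases $S_e(T)\subseteq S_{e-1}(T)$.
\item[(ii)] At most $H$ links $e$ have $c_e(T)>t$.
\item[(iii)] If $f$ feeds $T$ and $h\leq\tau<f$, then $\partial_\tau T_f\subseteq\partial_\tau T$. In particular, every ancestor $e>h$ of $f$ feeds $T$ and satisfies $B_e(T_f)\subseteq B_e(T)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider the paths that define $\partial_{e-1}T$. Those avoiding $e$ start exactly at the links of $\partial_eT\setminus\{e\}=\partial_{e-1}(F,K\cup\{e\})$. Paths through $e$ exist only if $e$ feeds $T$. They have $e$ as their second link, and they start exactly at the parents of $e$. This proves (i).

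If $c_e(T)>t$, then $\dim S_e(T)<\dim S_{e-1}(T)$ by (i), since $\dim U_e\leq t$. The dimension never increases and is at most $H$, which proves (ii).

For (iii), a path that defines a link of $\partial_\tau T_f$ uses only links at most $f$. It avoids $K$, because $T$ is alive at time $f$. Extend it by a path from $f$ to $F$ that avoids $K$.
\end{IEEEproof}

An \emph{antichain} is a set of links none of which is an ancestor of another.

\begin{lemma}\label{lem:antichain}
If the links $e_1<\dots<e_m$ form an antichain and all feed $T$, then $\sum_{i=1}^mc_{e_i}(T)\leq H$.
\end{lemma}

\begin{IEEEproof}
Let $i<j$. By Lemma~\ref{lem:basic}(iii), $\partial_{e_i}T_{e_j}$ is contained in $\partial_{e_i}T$. It does not contain $e_i$, which is not an ancestor of $e_j$. With Lemma~\ref{lem:basic}(i) we get
\[W_{e_j}=S_{e_j-1}(T_{e_j})\subseteq S_{e_i}(T_{e_j})\subseteq B_{e_i}(T).\]
Put $Y_i=\sum_{j\geq i}W_{e_j}$ and $Y_{m+1}=0$. Then $Y_{i+1}\subseteq B_{e_i}(T)$, so
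\begin{align*}
\dim Y_i-\dim Y_{i+1}&=\dim W_{e_i}-\dim(W_{e_i}\cap Y_{i+1})\\
&\geq c_{e_i}(T).
\end{align*}
Summing over $i$ proves the claim, since $\dim Y_1\leq H$.
\end{IEEEproof}

We extend this to arbitrary sets of links by random sampling, in the manner of Clarkson and Shor~\cite{CS89}.

\begin{lemma}\label{lem:sample}
Let $\cE$ be a set of links that feed $T$. Mark each of them independently with probability $\rho>0$. Call $e\in\cE$ \emph{uncovered} if no marked link of $\cE$ is a descendant of $e$. Then
\[\E\Big[\sum_{e\text{ uncovered}}c_e(T)\Big]\leq\frac H\rho .\]
\end{lemma}

\begin{IEEEproof}
Whether $e$ is uncovered is independent of its own mark. Hence $\rho$ times the left-hand side is the expected sum of $c_e(T)$ over the links that are both marked and uncovered. These links form an antichain, so Lemma~\ref{lem:antichain} applies.
\end{IEEEproof}

\subsection{Shields}

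\begin{definition}
A \emph{shield} at a link $e>h$ is a family $\cB$ of subspaces of $W_e$ whose codimensions in $W_e$ are each at most $t$ and add up to at most $4H$. A test $T$ is \emph{exposed} by $\cB$ if $c_e(T)\geq1$ and $B_e(T)$ contains no member of $\cB$.

For a family $\cT$ of tests with non-negative weights $w$, let $m_e(w)$ be the minimum, over all shields at $e$, of the total weight of the exposed tests.
\end{definition}

We say that $\cB$ \emph{holds} if $B+U_e=W_e$ for all $B\in\cB$. In that case, by Lemma~\ref{lem:basic}(i), every test that is alive at time $e$ and not exposed has $S_e(T)=S_{e-1}(T)$. Note that $m_e(w)$ is non-decreasing in $w$, and that it depends only on $w$ and the subspaces $U_a$ with $a<e$.

\begin{theorem}\label{thm:sparse}
For every $(q,t)$-linear code on $D$, and every family of tests with non-negative weights $w$ of total weight $\Phi$,
\[\sum_{e=h+1}^nm_e(w)\leq8H^2(1+\ln n)\,\Phi .\]
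\end{theorem}

\begin{IEEEproof}
We show that every non-empty set $\cE\subseteq\{h+1,\dots,n\}$ contains a link $e$ with
\begin{equation}\label{eq:min}
m_e(w)\leq8H^2\Phi/|\cE| .
\end{equation}
Then the $j$th largest of the numbers $m_e(w)$ is at most $8H^2\Phi/j$, and the theorem follows by summing over $j$.

Mark each link of $\cE$ independently with probability $\rho=1/(4H)$. For $e\in\cE$, let $M(e)$ be the set of marked descendants $f$ of $e$ such that no marked link is both a descendant of $e$ and an ancestor of $f$. Our candidate for a shield at $e$ is
\[\cB_e\triangleq\{B_e(T_f)\cap W_e:\ f\in M(e)\}.\]
The member defined by $f$ has codimension $c_e(T_f)$ in $W_e$. We bound three quantities.

First, let $X_e=\sum_{f\in M(e)}c_e(T_f)$. Fix $f\in\cE$, and apply Lemma~\ref{lem:sample} to $T_f$ and the ancestors of $f$ in $\cE$. For such an ancestor $e$, we have $f\in M(e)$ exactly when $f$ is marked and $e$ is uncovered. These two events are independent. So $f$ contributes at most $\rho\cdot H/\rho$ to $\E\sum_eX_e$, and
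\begin{equation}\label{eq:X}
\E\sum_{e\in\cE}X_e\leq H|\cE| .
\end{equation}

Second, let $Y_e=1$ if $c_e(T_f)>t$ for some marked link $f$, and $Y_e=0$ otherwise. By Lemma~\ref{lem:basic}(ii), each marked link accounts for at most $H$ links $e$. Hence
\begin{equation}\label{eq:Y}
\E\sum_{e\in\cE}Y_e\leq\rho H|\cE|=|\cE|/4 .
\end{equation}

Third, let $Z_e$ be the total weight of the tests $T$ with $c_e(T)\geq1$ for which $B_e(T)$ contains no member of $\cB_e$. Suppose that some marked descendant of $e$ feeds $T$, and let $f$ be the smallest one. A marked link that is a descendant of $e$ and an ancestor of $f$ would also feed $T$, by Lemma~\ref{lem:basic}(iii), and would be smaller. So $f\in M(e)$. The same lemma gives $B_e(T_f)\subseteq B_e(T)$, and therefore $T$ is not counted in $Z_e$. In other words, $T$ is counted in $Z_e$ only if $c_e(T)\geq1$ and $e$ is uncovered among the links of $\cE$ that feed $T$. By Lemma~\ref{lem:sample},
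\begin{equation}\label{eq:Z}
\E\sum_{e\in\cE}Z_e\leq\frac H\rho\,\Phi=4H^2\Phi .
\end{equation}

Now choose $e\in\cE$ uniformly and independently of the marks. By \eqref{eq:X}--\eqref{eq:Z} and Markov's inequality, the events
\[X_e>4H,\qquad Y_e=1,\qquad Z_e>8H^2\Phi/|\cE|\]
have probabilities less than $1/4$, at most $1/4$, and less than $1/2$. For some outcome none of them occurs. Then $\cB_e$ is a shield, and it proves~\eqref{eq:min}.
\end{IEEEproof}

\section{A Lower Bound on the Rank at the Receivers}
\label{sec:rank}

We now choose the subspaces greedily, using an exponential potential as in the method of pessimistic estimators~\cite{Rag88}. A test with a larger set $K$ is allowed a smaller loss. This gives a test that is close to its allowed loss some unused room on every link that feeds it, so a further loss is unlikely at any single link. Theorem~\ref{thm:sparse} prevents these small probabilities from adding up along the network.

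\begin{theorem}\label{thm:rank}
Let $\cN$ be a solvable acyclic network with $h\geq2$ messages and $N$ receivers. Let $q>8h$ be a prime power and let $t\geq1$. Then $\cN$ has a $(q,t)$-linear code in which every receiver has rank at least $ht-\Delta$, where
\[\Delta\triangleq20h\sqrt{h\log_q(2hN)} .\]
\end{theorem}

\begin{IEEEproof}
If $q^t\geq N$, there is a solution by~\cite{Jaggi05}. So assume that $q^t<N$, and put $\lambda=\log_q(2hN)$. Then $1\leq t<\lambda$. We work on the digraph $D$ of Lemma~\ref{lem:reduce}.

\emph{Parameters.} Let $\cT$ consist of all tests $(F_i,K)$ with $K\subseteq\{h+1,\dots,n\}$ and $|K|\leq h-1$. Then $|\cT|\leq Nn^{h-1}$. Put
\[g\triangleq\lceil4\sqrt{h\lambda}\,\rceil\leq5\sqrt{h\lambda}.\]
Since $n\leq h^3N^2$, we have
\begin{equation}\label{eq:g1}
2|\cT|\leq(2hN)^{3h}=q^{3h\lambda}\leq q^{2g^2}.
\end{equation}
We also have $H\leq q\lambda/8$ and $1+\ln n\leq3\lambda\ln q$. Moreover $q\geq17$, so $q^{y}\geq y^6$ for all $y\geq1$, and in particular $q^{\sqrt\lambda}\geq\lambda^3$. Hence
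\[129H^2(1+\ln n)\leq7q^2\lambda^3\ln q\leq q^4\lambda^3\leq q^{5\sqrt\lambda}\leq q^g,\]
which gives
\begin{equation}\label{eq:g2}
\frac{64H^2(1+\ln n)}{q^g-1}\leq\frac12 .
\end{equation}

\emph{The code.} For $T=(F_i,K)\in\cT$, put $k(T)=h-|K|$ and
\[\theta(T)\triangleq k(T)(t-4g)+2g .\]
While $T$ is alive, its \emph{excess} at time $\tau$ is
\[x_\tau(T)\triangleq\max\{0,\ \theta(T)-\dim S_\tau(T)\}.\]
Afterwards the excess keeps its last value. By Lemma~\ref{lem:basic}(i), it is non-decreasing in $\tau$. Define
\[w_\tau(T)\triangleq q^{g\,x_\tau(T)},\qquad\Phi_\tau\triangleq\sum_{T\in\cT}w_\tau(T).\]
For $e=h+1,\dots,n$ in turn, choose a subspace $U_e\subseteq W_e$ of dimension at most $t$ that minimizes $\Phi_e$.

We prove by induction on $\tau$ that
\begin{equation}\label{eq:inv}
\Phi_\tau\leq2|\cT| .
\end{equation}
By~\eqref{eq:g1}, this implies $x_\tau(T)\leq2g$ for all $T$. So every $T\in\cT$ that is alive at time $\tau$ satisfies
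\begin{equation}\label{eq:dim}
\dim S_\tau(T)\geq k(T)(t-4g).
\end{equation}
For $\tau=n$ and $T=(F_i,\emptyset)$, this says that receiver $i$ has rank at least $ht-4hg\geq ht-\Delta$, as required.

\emph{The base case.} At least $k(T)$ of the $h$ disjoint paths to $F_i$ avoid $K$. They start at distinct message links, all of which lie in $\partial_hT$. Hence $\dim S_h(T)\geq k(T)t\geq\theta(T)$. All excesses are zero, and $\Phi_h=|\cT|$.

\emph{One link.} Suppose that~\eqref{eq:inv} holds at time $e-1$. We claim that
\begin{equation}\label{eq:step}
\Phi_e-\Phi_{e-1}\leq\frac{8}{q^g-1}\,m_e(w_{e-1}).
\end{equation}
To see this, we compare the greedy choice of $U_e$ with the span $U$ of $t$ independent uniform vectors of $W_e$.

Only tests fed by $e$ can change their weight. Let $T=(F_i,K)$ be such a test. Write $k=k(T)$, $\theta=\theta(T)$, $B=B_e(T)$, $d=\dim(B+W_e)$ and $c=d-\dim B$. We have
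\[\dim B\geq(k-1)(t-4g).\]
This is trivial for $k=1$. For $k\geq2$ it is~\eqref{eq:dim} at time $e-1$ for the test $(F_i,K\cup\{e\})$, by Lemma~\ref{lem:basic}(i).

The excess of $T$ grows by at least $p\geq1$ exactly when $\dim(B+U)\leq\min\{d,\theta\}-p$. This is the event of Lemma~\ref{lem:random}(i) with $j=d-\min\{d,\theta\}+p\geq p$, and
\begin{align*}
t-c+j&=t+\dim B-\min\{d,\theta\}+p\\
&\geq t+(k-1)(t-4g)-\theta=2g .
\end{align*}
The event therefore has probability at most $4q^{-2gp}$. The expected increase of the weight of $T$ is at most
\[w_{e-1}(T)\sum_{p\geq1}q^{gp}\cdot4q^{-2gp}=\frac{4\,w_{e-1}(T)}{q^g-1}.\]

Take a shield that attains $m_e(w_{e-1})$. By Lemma~\ref{lem:random}(ii), it fails to hold for $U$ with probability at most
\[\frac{4H}{t(q-1)}=\frac{4h}{q-1}\leq\frac12 .\]
Condition on the event that it holds. Tests that are not exposed then keep their weights. The increase for an exposed test is non-negative, so conditioning at most doubles its expectation. Thus some outcome of $U$ satisfies~\eqref{eq:step}, and so does the greedy choice.

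\emph{All links.} Suppose that~\eqref{eq:inv} holds at all times before $\tau$. Sum~\eqref{eq:step} over $h<e\leq\tau$, and use $w_{e-1}\leq w_\tau$. Then apply Theorem~\ref{thm:sparse} to the greedy code with the fixed weights $w_\tau$. Together with~\eqref{eq:g2}, this gives
\[\Phi_\tau\leq|\cT|+\frac8{q^g-1}\sum_{e=h+1}^{\tau}m_e(w_\tau)\leq|\cT|+\frac12\Phi_\tau .\]
Hence~\eqref{eq:inv} holds at time $\tau$.
\end{IEEEproof}

Without direct links, the missing dimensions can be handled by an outer rank-metric code, as in~\cite{SKK08}.

\begin{corollary}\label{cor:outer}
In the setting of Theorem~\ref{thm:rank}, suppose that $\Delta<ht$. Over $ht$ uses of $\cN$, the source can multicast without error at a rate of at least $h-\Delta/t$ messages per use, while the intermediate nodes apply the same $(q,t)$-linear code in every use.
\end{corollary}

\begin{IEEEproof}
There is a linear space of $H\times H$ matrices of dimension $H(H-\lfloor\Delta\rfloor)$ in which every non-zero matrix has rank greater than $\Delta$~\cite{Del78}. The source sends the columns of one such matrix, one per use. The transfer matrix of each receiver has a kernel of dimension at most $\Delta$, so it annihilates no non-zero matrix of the space.
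\end{IEEEproof}

\section{Bounds on the Alphabet Size and the Gap}
\label{sec:gap}

\subsection{Linear Solutions of Arbitrary Networks}

\begin{theorem}\label{thm:main}
For every solvable acyclic network $\cN$ with $h\geq2$ messages and $N$ receivers,
\[\log_2q_v(\cN^+)\leq21\,h^{3/2}\sqrt{\log_2(16h)\,\log_2(2hN)} .\]
For fixed $h$, a binary vector-linear solution within this bound can be found deterministically in time polynomial in the size of $\cN$.
\end{theorem}

\begin{IEEEproof}
Let $q$ be the power of two with $8h<q\leq16h$, and let $t=\lceil\Delta\rceil$. Use the code of Theorem~\ref{thm:rank} on $\cN$. The subspace known to each receiver has codimension at most $t$, and the source sends a complement of it on the added link. This is a $(q,t)$-linear solution of $\cN^+$, and hence a $(2,t\log_2q)$-linear one. Its number of bits per link is
\[t\log_2q\leq20h^{3/2}\sqrt{\log_2q\,\log_2(2hN)}+\log_2q .\]
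The stated bound follows, since $\log_2q\leq\log_2(16h)\leq h^3$.

For fixed $h$ we have $t^2=O(\log(2N))$. So there are at most $q^{ht^2}=(2N)^{O(1)}$ candidates for each $U_e$, and there are $(2N)^{O(1)}$ tests. Each greedy choice can be made by exhaustive search.
\end{IEEEproof}

The generalized combination networks turn out to have the worst possible order of growth. The lower bounds below are crude forms of those in~\cite{EZ19,Liu20}.

\begin{corollary}\label{cor:worst}
Fix $h\geq3$. As $\cN$ ranges over all solvable acyclic networks with $h$ messages and at most $N$ receivers, and $N\to\infty$,
\begin{align*}
\max_{\cN}\ \log_2q_v(\cN^+)&=\Theta(\sqrt{\log N}),\\
\max_{\cN}\ \log_2q_s(\cN^+)&=\Theta(\log N).
\end{align*}
Moreover, uniformly over these networks,
\[\gap(\cN^+)=\log_2q_s(\cN^+)-O(\sqrt{\log N}).\]
\end{corollary}

\begin{IEEEproof}
The upper bounds and the last statement follow from Theorem~\ref{thm:main} and~\cite{Jaggi05}. For the lower bounds, take $\cN^+=(1,1)$-$\cN_{h,r,h+1}$ with $r=\lfloor N^{1/h}\rfloor$. In a $(q,t)$-linear solution, no $h$ middle nodes have the same $t\times ht$ coding matrix, because their receiver would have rank at most $2t<ht$. Hence $r\leq(h-1)q^{ht^2}$. For $t=1$ this gives $\log_2q=\Omega(\log N)$. In general it gives $(t\log_2q)^2\geq t^2\log_2q=\Omega(\log N)$.
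\end{IEEEproof}

Thus, for fixed $h$, \emph{every} family of networks with spare direct links that needs scalar fields of size $N^{\Omega(1)}$ has a gap of $(1-o(1))\log_2q_s=\Theta(\log N)$. For generalized combination networks with spare direct links, this recovers the order of the gap found in~\cite{Liu20,Liu21}.

\begin{remark}
Neither spare capacity nor direct links can be dropped from Theorem~\ref{thm:main}. The network $(0,1)$-$\cN_{h,r,\alpha}$ with $\alpha>h$ has spare capacity but no direct links. Each middle node maps some non-zero message to zero, and no such message is shared by $\alpha$ nodes, so $r\leq(\alpha-1)q^{ht}$. The network $(1,1)$-$\cN_{3,r,3}$ has direct links but no spare capacity. Its middle nodes need non-zero subspaces that pairwise intersect trivially, so $r\leq q^{3t}$. For fixed local parameters, both networks need $\Omega(\log N)$ bits per link.
\end{remark}

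\subsection{Nonlinear Solutions of Generalized Combination Networks}

The lower bound in Corollary~\ref{cor:worst} counts linear maps, and on the same networks it fails for general codes. Let $q_{\mathrm{nl}}(\cN)$ be the least $Q\geq2$ such that $\cN$ has a solution in which messages and links take values in a set of size $Q$ and the nodes apply arbitrary functions. The doubly exponential growth of $r$ in the next proof is of the kind familiar from identification codes~\cite{AD89}.

\begin{theorem}\label{thm:nonlinear}
Fix $h,\alpha,\ell,\eps\geq1$ with $\ell+\eps<h<\alpha\ell+\eps$. As $r\to\infty$, the network $(\eps,\ell)$-$\cN_{h,r,\alpha\ell+\eps}$ has
\[q_{\mathrm{nl}}=\Theta\Big(\big(\log r/\log\log r\big)^{1/\eps}\Big).\]
\end{theorem}

\begin{IEEEproof}
Let $A$ be an alphabet of size $Q$, and put $m=Q^\eps+1$. The middle nodes receive functions $f_1,\dots,f_r\colon A^h\to A^\ell$. These extend to a solution exactly when no $\alpha$ of them are all constant on the same $m$-subset of $A^h$. Indeed, the direct links cannot distinguish $m$ messages. Conversely, if the condition holds, the middle nodes forward their inputs, and the direct links carry the position of the message in the receiver's list of at most $Q^\eps$ candidates.

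Each $f_i$ has a fibre of size at least $Q^{h-\ell}\geq m$, so it is constant on some $m$-subset. A solution therefore requires
\[r\leq(\alpha-1)\binom{Q^h}{m}\leq(\alpha-1)Q^{hm},\]
and so $\log r=O(Q^\eps\log Q)$.

In the other direction, choose the functions independently and uniformly. We have $\binom{Q^h}{m}\leq(3Q^{h-\eps})^m$ and $h-\eps\leq\alpha\ell-1$. The condition fails with probability at most
\[r^\alpha\binom{Q^h}{m}Q^{-\alpha\ell(m-1)}\leq r^\alpha Q^{\alpha\ell}(3/Q)^m .\]
For large $Q$, this is less than one whenever $\log r\leq\frac1{2\alpha}Q^\eps\log Q$. Solving the two conditions for $Q$ proves the claim.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

For a fixed number of messages, one spare direct link per receiver reduces the worst-case cost of vector-linear multicast over acyclic networks from $\Theta(\log N)$ to $O(\sqrt{\log N})$ bits per link. For $h\geq3$ this order is exact, and the worst-case cost of scalar-linear multicast stays at $\Theta(\log N)$. The advantage discovered in~\cite{EW18,Liu20} therefore does not depend on the three-layer topology. On the networks of Theorem~\ref{thm:nonlinear}, the scalar, vector and nonlinear costs are $\Theta(\log N)$, $\Theta(\sqrt{\log N})$ and $\Theta(\log\log N)$, respectively.

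The results are asymptotic. We did not optimize the constants, and the explicit bound of Theorem~\ref{thm:main} improves on $\log_2N$ only for extremely large $N$. We do not know the correct dependence on $h$. We also do not know whether, for fixed $h$, every network with spare direct links has a nonlinear solution with $O(\log\log N)$ bits per link. Our proof of Theorem~\ref{thm:sparse} counts dimensions, so this would need a different argument.

\end{document}
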